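# Exponential Limits of Weight-Oblivious Preprocessing for MaxSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAT-based MaxSAT solvers make many SAT calls on parts of one formula, so it is attractive to simplify that formula once, before the first call. Labelled-CNF preprocessing does this by keeping the minimal correction sets (MCSes) intact, without looking at the weights. We prove unconditional limits on all preprocessing of this kind, whatever rules it uses and however long it runs.

We construct polynomial-size labelled formulas with $n$ variables in which Gaussian elimination decides every induced subformula. Take any labelled formula with the same MCSes and size at most $2^{cn}$, for a small constant $c$. Then there are weights for which the optimum is easy to compute, but for which core-guided, hitting-set and bound-search algorithms with a resolution-based SAT solver perform badly. They need $2^{\Omega(n)}$ resolution steps if the preprocessed formula has $O(n)$ variables, and $2^{n^{\Omega(1)}}$ steps if it has $n^{2-\varepsilon}$ variables. With any polynomial number of variables, they need learned clauses of length $\Omega(n/\log n)$, which is optimal, and tree-like proofs of size $2^{\Omega(n/\log n)}$.

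The proof rests on a lifting theorem from resolution width to monotone circuit size whose gadget has only logarithmically many bits. It shows that, for monotone circuits, testing the consistency of a subset of a fixed polynomial-size list of parity equations in $n$ variables can require size $2^{\Omega(n)}$, as brute force does.

## 1 Introduction

The algorithms commonly used for industrial MaxSAT problems reduce optimization to a sequence of SAT calls. Belov, Morgado and Marques-Silva [3] asked whether the simplifications that a SAT solver would perform in each call can be performed up-front, once for all calls. They showed that, in the labelled-CNF (LCNF) framework, variable elimination, subsumption elimination and self-subsuming resolution preserve the MCSes of a formula. These techniques are therefore sound for every choice of weights. They are now standard components of MaxSAT preprocessors, alongside other rules that do inspect the weights [16].

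Soundness leaves open how much easier the SAT calls can become. Berg and Järvisalo [5] studied how particular labelled techniques affect the *number* of calls. Our subject is the *difficulty* of the calls, and we place no restriction on the techniques. The preprocessor may run for any amount of time, introduce variables, and write down clauses that it cannot derive efficiently. It must only return an LCNF with the same MCSes. The question resembles the one Yannakakis [23] asked about linear programs, where one formulation must also serve all objective functions.

The paper contains three results.

First, we relate preprocessing to monotone circuits (Section 3). If some preprocessed formula lets a SAT solver refute the unsatisfiable subformulas with short learned clauses, then a small monotone circuit recognizes their label sets. A converse also holds.

Second, we prove a lifting theorem (Theorem 1). It turns any bounded-arity CNF on $t$ variables that needs resolution width $W$ into a polynomial-size LCNF with $O(t\log t)$ variables whose monotone circuits have size $t^{\Omega(W)}$. For parity equations in $n$ variables, this gives the optimal bound $2^{\Omega(n)}$ (Corollary 1).

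Third, we deduce that up-front preprocessing cannot replace reasoning inside each call (Theorem 2). There are formulas on which Gaussian elimination answers every subformula query, yet no MCS-preserving preprocessing of size at most $2^{cn}$ saves a resolution-based MaxSAT algorithm from exponential work. For general resolution, this needs the preprocessed formula to have at most $n^{2-\varepsilon}$ variables. Our bounds for learned-clause length and for tree-like resolution allow any polynomial number of variables, and more. We do not obtain a bound for general resolution with an arbitrary polynomial number of variables.

The link between unit propagation on CNF encodings and monotone circuits is due to Bessiere et al. [6]. Section 3 combines their idea with the size–width method of Ben-Sasson and Wigderson [4], in the form given by Kullmann [17]. That method needs a monotone bound well above $2^{\sqrt n}$, where $n$ is the number of variables.

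Garg et al. [11] lifted resolution width to monotone circuit size with the index gadget, and Göös et al. [12] applied this to parity equations. The index gadget spends polynomially many variables on each original variable. Even after the improvement in [19], it gives at most $2^{\tilde O(\sqrt n)}$. Bounds of the form $2^{\tilde\Omega(n)}$ are known for random CNFs [9, 15], but those formulas are not known to be easy in each call.

We use the inner-product gadget, which spends $O(\log t)$ variables. Lifting with this gadget is known for communication protocols [7], and we know of no earlier version for monotone circuits. The new step is a partition of a rectangle that makes *both* sides dense while discarding only whole rows and columns (Lemma 3). Our bound is optimal in the number of variables. It is not a record in the number of circuit inputs.

## 2 Preliminaries

Logarithms are to base 2. For a CNF $G$ and a partial assignment $\eta$, the formula $G|_\eta$ is obtained by deleting the satisfied clauses and the false literals.

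**Labelled CNFs.** We follow [3]. An LCNF $\Phi$ is a set of clauses $C^L$, each carrying a finite set $L$ of labels. Its label set is $Lbls(\Phi)$. Its size $|\Phi|$ is the number of clauses plus the number of occurrences of literals and labels. A set $M$ of labels induces the subformula $\Phi|_M=\{C^L\in\Phi : L\subseteq M\}$, which we also regard as a CNF. We assume that the hard part $\Phi|_\emptyset$ is satisfiable.

A *core* is a set $M$ for which $\Phi|_M$ is unsatisfiable. A *correction set* is a set of labels whose complement is not a core, and an *MCS* is a minimal correction set. For positive integer label weights $w$, the optimum $\mathrm{opt}(\Phi,w)$ is the least weight of a correction set.

**Definition 1.** An LCNF $\Psi$ is a *re-encoding* of $\Phi$ if $Lbls(\Psi)\subseteq Lbls(\Phi)$ and, for every $M\subseteq Lbls(\Phi)$, the formula $\Psi|_M$ is satisfiable exactly when $\Phi|_M$ is.

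The variables and clauses of $\Psi$ may be unrelated to those of $\Phi$. The definition is forced on any preprocessor that adds no labels and must keep the optimum without seeing the weights.

**Proposition 1.** *Let $Lbls(\Psi)\subseteq Lbls(\Phi)$. The following are equivalent: (a) $\Psi$ is a re-encoding of $\Phi$; (b) $\Psi$ and $\Phi$ have the same MCSes; (c) $\mathrm{opt}(\Psi,w)=\mathrm{opt}(\Phi,w)$ for all $w$.*

*Proof.* A set is not a core exactly when its complement contains an MCS. So (a) and (b) are equivalent, and they imply (c). Now assume (c), and let $m=|Lbls(\Phi)|$. Give weight $m+1$ to the labels in $M$ and weight 1 to the rest. For either formula, the optimum is at most $m$ exactly when $M$ is not a core. ∎

**Refutations.** The size of a resolution refutation is its number of clauses, and its width is the length of its longest clause. A *RUP refutation* of $G$ adds clauses to $G$ one at a time and ends with the empty clause. Each added clause $C$ must have the property that unit propagation from $\neg C$ on the current formula reaches a conflict. The clauses learned by a CDCL solver have this property.

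The *RUP width* $\mathrm{rw}(G)$ is the least $W$ such that some RUP refutation adds only clauses of length at most $W$. It is $\infty$ if $G$ is satisfiable. The clauses of $G$ itself may be arbitrarily long. Restricting a refutation by a partial assignment increases none of these measures and preserves tree-likeness.

**Circuits and protocols.** A monotone circuit has binary AND and OR gates, and may use constants. Its size includes its inputs. Our circuits have one input per label and are evaluated on label sets.

In a deterministic protocol, Alice holds a *row* and Bob holds a *column*. The pairs that reach a given leaf form a rectangle. We use the standard balancing lemma [18, Lemma 2.8]: if a protocol has $\ell$ leaves, then another protocol determines the leaf reached while exchanging at most $4\log\ell$ bits.

## 3 Preprocessing and monotone circuits

We begin with what a re-encoding can achieve.

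**Proposition 2.** *If a monotone circuit of size $S$ recognizes the cores of $\Phi$, then $\Phi$ has a re-encoding $\Psi$ of size $O(S)$ such that unit propagation refutes $\Psi|_M$ for every core $M$.*

*Proof.* Introduce a variable $y_h$ for each gate $h$. For the input of label $l$, add $(y_h)^{\{l\}}$. Add hard Horn clauses saying that a gate is true whenever its children make it true, together with the hard clause $(\neg y_{out})$. Unit propagation on $\Psi|_M$ evaluates the circuit on $M$. ∎

Conversely, short learned clauses give a small circuit.

**Proposition 3.** *Let $\Psi$ be an LCNF, let $W\ge0$, and let $P$ be the number of consistent sets of at most $W$ literals over its variables. There is a monotone circuit of size $(P|\Psi|)^{O(1)}$ that accepts $M$ exactly when $\mathrm{rw}(\Psi|_M)\le W$.*

*Proof.* For each such set $\rho$, introduce an atom $[\rho,\bot]$ and an atom $[\rho,p]$ for every literal $p$. Call a clause $C$ *available* in either of two cases: $C^L\in\Psi$ for some $L\subseteq M$, or $C$ is the negation of a set $\sigma$ for which $[\sigma,\bot]$ has been derived. Use the following rules.

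- Derive $[\rho,p]$ for $p\in\rho$.
- Derive $[\rho,p]$ if some available clause $C\ni p$ has $[\rho,\neg p']$ derived for all its other literals $p'$.
- Derive $[\rho,\bot]$ from $[\rho,p]$ and $[\rho,\neg p]$, or from an available clause all of whose literals $p'$ have $[\rho,\neg p']$ derived.

These rules simulate unit propagation from each $\rho$, using all short clauses obtained so far. So $[\emptyset,\bot]$ is derived exactly when $\mathrm{rw}(\Psi|_M)\le W$.

The premise of each rule is a conjunction of atoms and inputs. There are $(P|\Psi|)^{O(1)}$ rules, and the fixpoint is reached in at most as many rounds as there are atoms. Unrolling the rounds gives the circuit. ∎

The next statement is the argument of [4]. With RUP width it needs no bound on the length of the initial clauses [17], which matters because $\Psi$ is arbitrary.

**Proposition 4.** *Let $G$ have at most $N$ variables and a resolution refutation of size $S$. Then $\mathrm{rw}(G)\le 2\sqrt{2N\ln S}+2$. If the refutation is tree-like, then $\mathrm{rw}(G)\le\log S$.*

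*Proof.* For every literal $p$,
$$\mathrm{rw}(G)\le\max\{\mathrm{rw}(G|_{p=1})+1,\ \mathrm{rw}(G|_{p=0})\}.\tag{1}$$
Indeed, adding $\neg p$ to every clause of a RUP refutation of $G|_{p=1}$ derives the unit $\neg p$. After that, a RUP refutation of $G|_{p=0}$ can be replayed. The tree-like bound follows by induction, taking the smaller subtree at the root for the case $p=1$.

For the general bound, the case $S=1$ is trivial. Otherwise let $e=\lceil\sqrt{2N\ln S}\,\rceil$, and call a clause *fat* if it has more than $e$ literals. If no clause is fat, then $\mathrm{rw}(G)\le e$. So assume $e<N$.

We claim that a refutation with fewer than $(1-e/2N)^{-j}$ fat clauses gives $\mathrm{rw}(G)\le e+j$. Use induction on $j$ and on the number of variables. If there are fat clauses, some literal $p$ occurs in at least an $e/2N$ fraction of them. The claim for $j-1$ applies to $G|_{p=1}$, and the claim for $j$ applies to $G|_{p=0}$. Now (1) completes the induction. Finally, take $j=\lfloor(2N/e)\ln S\rfloor+1$. ∎

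Thus a lower bound on monotone circuits that recognize the cores of $\Phi$ applies to all re-encodings of $\Phi$ at once.

## 4 Labelled formulas without small monotone circuits

Let $F$ be an unsatisfiable CNF on variables $z_1,\dots,z_t$, with $t\ge2$. Its clauses are grouped into *constraints*, each on at most $k$ variables. Put
$$b=200\lceil\log 2t\rceil,\qquad \Sigma=\mathbb F_2^{\,b-1}\times\mathbb F_2,\qquad q=|\Sigma|=2^b\ge(2t)^{200}.$$
The gadget $g:\Sigma\times\Sigma\to\mathbb F_2$ is
$$g\big((a',a''),(x',x'')\big)=\langle a',x'\rangle+a''+x''.$$
Fixing either argument leaves a balanced function. The matrix $(-1)^g$ is the tensor product of a Hadamard matrix and a $2\times2$ matrix of norm 2. Its squared operator norm is therefore $2q\le q^{1.02}$. For $a,x\in\Sigma^t$ and $J\subseteq[t]$, write $g_J(a,x)=(g(a_i,x_i))_{i\in J}$.

**Definition 2.** The LCNF $\Phi[F]$ has $n=tb$ variables, forming a vector $x\in\Sigma^t$. For each constraint $D$ of $F$, with variables indexed by $J$, and each $\alpha\in\Sigma^J$, it has a label $(D,\alpha)$. This label is carried by a CNF for the condition that $g_J(\alpha,x)$ satisfies $D$. The CNF has one clause for each violating assignment to the variables of that condition.

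For constant $k$, the size of $\Phi[F]$ is polynomial in $|F|$. We need two kinds of label sets.

- For $a\in\Sigma^t$, let $M_a$ consist of the labels $(D,a_J)$, one for each constraint $D$. It is a core, because $F$ is unsatisfiable.
- For $x\in\Sigma^t$, let $M^x$ consist of the labels whose clauses $x$ satisfies. It is not a core.

**Theorem 1.** *Let $d\ge k$ be a positive integer, and suppose that $F$ has no resolution refutation of width at most $722d$. If a monotone circuit of size $S$ rejects every $M^x$, then it accepts $M_a$ for at most a $4Sq^{-d/80}$ fraction of all $a\in\Sigma^t$.*

We fix $F$ and $d$ until the theorem is proved. Call a partial assignment to $z$ *good* if it falsifies no clause derivable from $F$ in width $722d$, following [2]. The empty assignment is good, and so is every subassignment of a good assignment. A good assignment falsifies no clause of $F$.

A good assignment to at most $722d$ variables has a good extension to any further variable. Otherwise, resolving the clauses falsified by its two extensions would give a derivable clause that it falsifies.

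### 4.1 Dense distributions

Let $X$ be a random element of $\Sigma^t$, and let $U\subseteq[t]$. As in [13], $X$ is *$\delta$-dense on $U$* if
$$\Pr[X_J=\beta]\le q^{-\delta|J|}\quad\text{for all }J\subseteq U\text{ and all }\beta.$$
*Dense* means $0.9$-dense, and a set is dense if its uniform distribution is. The *deficiency* of $X$ on $U$ is $b|U|-H_\infty(X_U)\ge0$, where $H_\infty$ is min-entropy. Conditioning on an event of probability $p$ raises the deficiency by at most $\log(1/p)$. Shrinking $U$ does not raise it.

We will use the following standard way of restoring density [14]. If $X$ is not dense on $U$, take a maximal $J\subseteq U$ for which some $\beta$ has $\Pr[X_J=\beta]>q^{-0.9|J|}$, and condition on $X_J=\beta$. By maximality, the result is dense on $U\setminus J$. Its deficiency on $U\setminus J$ is at least $0.1b|J|$ below the old deficiency on $U$.

The two lemmas of this subsection adapt the analysis of Chattopadhyay et al. [7].

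**Lemma 1.** *Let $X$ be $0.8$-dense and $Y$ dense on $U$. With probability at least $1/2$, a value $a$ drawn from $X$ is* safe, *meaning that for all $J\subseteq U$ and $\zeta\in\mathbb F_2^J$:*

1. *the event $g_J(a,Y)=\zeta$ has probability at least $2^{-|J|-1}$;*
2. *conditioned on this event, $Y$ is $0.8$-dense on $U\setminus J$.*

*Proof.* For disjoint $T,K\subseteq U$ and $\gamma\in\Sigma^K$, put
$$B_a(T,K,\gamma)=\mathbb E\Big[(-1)^{\sum_{i\in T}g(a_i,Y_i)}\,\mathbf 1[Y_K=\gamma]\Big].$$
Let $j=|T|\ge1$ and $\kappa=|K|$. The density of $X$, the norm of $(-1)^g$ and the density of $Y$ give
$$\mathbb E_{a}\sum_\gamma B_a(T,K,\gamma)^2\le q^{-0.8j}\,q^{1.02j}\sum_{y,\gamma}\Pr[Y_T=y,\,Y_K=\gamma]^2\le q^{-0.68j-0.9\kappa}.$$
Suppose that $j\ge4\kappa$. By Markov's inequality, the bound
$$|B_a(T,K,\gamma)|\le q^{-0.1j-0.9\kappa}\quad\text{for all }\gamma\tag{2}$$
fails with probability at most $q^{-0.48j+0.9\kappa}\le q^{-j/4}$. For each $j$, there are at most $(2t)^{2j}$ such pairs $(T,K)$. So (2) holds for all of them with probability at least $1/2$.

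Fix such an $a$. Fourier inversion writes $\Pr[g_J(a,Y)=\zeta,\ Y_K=\gamma]$ as $2^{-|J|}$ times a signed sum of the numbers $B_a(T,K,\gamma)$ over $T\subseteq J$. Note that $\sum_{T\ne\emptyset}q^{-0.1|T|}\le1/2$. Taking $K=\emptyset$ proves item 1.

Now let $K\subseteq U\setminus J$ be nonempty. There are at most $(t+1)^{4\kappa}$ sets $T$ with $|T|<4\kappa$. Each contributes at most $\Pr[Y_K=\gamma]\le q^{-0.9\kappa}$ in absolute value. The other sets obey (2). Dividing by the bound in item 1 gives
$$\Pr[Y_K=\gamma\mid g_J(a,Y)=\zeta]\le4(t+1)^{4\kappa}q^{-0.9\kappa}\le q^{-0.8\kappa}.\qquad∎$$

**Lemma 2.** *Let $I\subseteq[t]$ with $|I|\le d$. Let $X,Y$ be independent and dense on $[t]\setminus I$, with total deficiency at most $2db$ there. Suppose that $g_I(X,Y)$ always equals one good assignment. Consider a protocol on the support of $(X,Y)$ with at most $2q^{4d}$ leaves, each marked with a set of at most $d$ coordinates. Then some pair $(a,x)$ in the support reaches a leaf whose mark $J$ makes $g_J(a,x)$ good.*

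*Proof.* Balance the protocol, so that it exchanges at most $17db$ bits. We walk down the balanced protocol, conditioning $X$ and $Y$ separately and enlarging $I$. Let $U=[t]\setminus I$ throughout. Before each bit, both variables are dense on $U$, and $g_I(X,Y)$ is a constant good assignment.

Condition the speaker on the more likely value of the next bit. This costs at most 1 in deficiency and leaves the speaker $0.8$-dense. Then repeat the following *repair*, stated for the case in which $X$ is $0.8$-dense and $Y$ is dense.

1. Condition $X$ on being safe, at a cost of at most 1. If $X$ is now dense on $U$, stop repairing.
2. Otherwise, restore the density of $X$ by fixing $X_J=\beta$.
3. Extend the good assignment on $I$ to a good assignment on $I\cup J$, with values $\zeta$ on $J$.
4. Condition $Y$ on $g_J(\beta,Y)=\zeta$, and add $J$ to $I$.

Some safe value extends $\beta$. So step 4 costs at most $|J|+1$ and leaves $Y$ $0.8$-dense on the new $U$. The next repair exchanges the roles of $X$ and $Y$.

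A complete repair changes the total deficiency by at most $|J|+2-0.1b|J|\le-0.05b|J|$. Each protocol bit, together with the repair that stops at step 1, raises it by at most 2. Deficiency is nonnegative, including just after step 2. Hence the total number of coordinates added is at most
$$\frac{2db+34db}{0.05b}=720d.$$
This count includes the current set $J$ whenever step 3 is reached. So step 3 is always possible, and the repairs terminate.

At the end, the whole remaining support reaches one leaf of the original protocol, with some mark $J$. Since $|I\cup J|\le722d$, the good assignment extends to $I\cup J$. By Lemma 1, some pair in the support realizes this extension. ∎

### 4.2 Making both sides of a rectangle dense

Let $\mu$ be the uniform measure on $\Sigma^t$. If $A\subseteq\Sigma^t$ is constant on $I$, its *relative measure* is $\nu_I(A)=\mu(A)q^{|I|}\le1$.

**Definition 3.** A rectangle $A\times B$ is a *piece* with fixed set $I$ if $|I|\le d$ and each of $A,B$ is constant on $I$, is dense on $[t]\setminus I$, and has relative measure at least $q^{-d}$. The piece is *good* if the constant assignment $g_I$ on it is good.

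A piece has measure at least $q^{-4d}$. The uniform distributions on the two sides of a good piece satisfy the hypotheses of Lemma 2.

**Lemma 3.** *For every rectangle $A\times B\subseteq\Sigma^t\times\Sigma^t$, there are a protocol on it, a set of* lost *rows and a set of* lost *columns with the following properties. Each lost set has measure at most $q^{-d/80}$. Every pair whose row and column are not lost reaches a leaf that is a piece.*

*Proof.* We first define how to *peel* a set $A$ that is constant on $I$. Put $A_1=A$. While $A_i$ is nonempty and not dense outside $I$, take the first pair $(J_i,\beta_i)$, in a fixed order, that violates density. Put
$$A^i=\{a\in A_i:a_{J_i}=\beta_i\},\qquad A_{i+1}=A_i\setminus A^i.$$
The final remainder $A^0$ is dense or empty. The peeling depends only on $A$ and $I$.

*The protocol.* A state is a triple $(A,B,I)$ with both sets constant on $I$. Initially $I=\emptyset$. Alice announces the part of her peeling that contains her row.

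- If it is $A^i$ with $i\ge1$, Bob announces his values on $J_i$, and $J_i$ joins $I$. We record the step as $(\text{Alice},J_i)$.
- If it is $A^0$, Bob announces his part $B^j$. If $j\ge1$, Alice announces her values on the corresponding set $J_j$, which joins $I$. We record the step as $(\text{Bob},J_j)$.
- If the parts are $A^0$ and $B^0$, the protocol stops.

At a leaf, both sides are constant on $I$ and dense outside it.

*Histories.* A history $H$ is a sequence of recorded steps. It lists owners and sets of coordinates, but no values. Its length $s$ is the total number of coordinates in it, and $s_A$ counts those owned by Alice. There are at most $(4t)^s$ histories of length $s$.

Define families $\mathcal A_H$ recursively, starting from $\{A\}$ for the empty history. Appending $(\text{Alice},J)$ replaces each member by those of its peeled parts that have $J_i=J$. Appending $(\text{Bob},J)$ replaces each member by the classes into which the values on $J$ divide its remainder. Every row set that occurs in the protocol with history $H$ belongs to $\mathcal A_H$, whatever Bob's column is.

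*A potential.* For a nonempty set $A'$ with fixed set $I$, put
$$\pi(A')=\mu(A')^{1/2}q^{-|I|/2}=\frac{\mu(A')}{\nu_I(A')^{1/2}}\ge\mu(A').$$
We claim that
$$\sum_{A'\in\mathcal A_H}\pi(A')\le2^s\,q^{-s_A/20}.\tag{3}$$
The sum is at most 1 for the empty history. A step $(\text{Bob},J)$ divides a subset of $A'$ into at most $q^{|J|}$ classes and adds $J$ to $I$. By the Cauchy–Schwarz inequality, the potentials of these classes sum to at most $\pi(A')$.

For a step $(\text{Alice},J)$, let $\mu_i$ be the measure of what is left of $A'$ just before its $i$th part is peeled off. A part with $J_i=J$ has measure $\mu_i-\mu_{i+1}>q^{-0.9|J|}\mu_i$. With fixed set $I\cup J$, its potential is therefore at most
$$q^{-|J|/20}\,q^{-|I|/2}\,\frac{\mu_i-\mu_{i+1}}{\sqrt{\mu_i}}\le2\,q^{-|J|/20}\,q^{-|I|/2}\big(\sqrt{\mu_i}-\sqrt{\mu_{i+1}}\big).$$
The sum over $i$ telescopes to at most $2q^{-|J|/20}\pi(A')$. This proves (3).

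The same inequality holds for the analogous families of column sets, with Bob's count $s_B$ in place of $s_A$. There, a step owned by Alice divides the whole column set into classes.

*Lost rows.* Declare a row lost in two cases.

The first case is that it lies in a member of $\mathcal A_H$, for a history with $s>d$ and $s_A\ge s/2$. Using (3) and $16t\le q^{1/80}$, these rows have measure at most
$$\sum_{s>d}\big(8t\,q^{-1/40}\big)^s\le\tfrac12q^{-d/80}.$$

The second case is that it lies in the remainder of some $A'\in\mathcal A_H$, where $s\le d$ and this remainder has relative measure below $q^{-d}$. Such a remainder has measure at most $q^{-d/2}\pi(A')$. These rows therefore have measure at most
$$q^{-d/2}\sum_{s\le d}(8t)^s\le\tfrac12q^{-d/80}.$$

Define lost columns in the same way. If a pair reaches a leaf with $|I|>d$, then one player owns at least half of $I$, and that player's input is lost. If $|I|\le d$ and one side has relative measure below $q^{-d}$, then the input on that side is lost. Every other leaf is a piece. ∎

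### 4.3 The lower bound

We process the gates from the inputs upwards, discarding exceptional rows and columns as in [11].

*Proof of Theorem 1.* For a gate $h$, let
$$A_h=\{a:h(M_a)=1\},\qquad B_h=\{x:h(M^x)=0\}.$$
Consider the gates in topological order. Let $R_h$ be $A_h\times B_h$ without the rows and columns lost at earlier gates, and apply Lemma 3 to $R_h$. The *pieces of $h$* are those leaves of its protocol that are pieces. They are disjoint, so there are at most $q^{4d}$ of them. Mark each with its fixed set.

We show by induction that no gate has a good piece. A constant gate has an empty rectangle. Let $h$ be the input for a label $(D,\alpha)$, and let $J$ index the variables of $D$. Then $g_J(a,x)$ violates $D$ throughout $R_h$. If $h$ had a good piece, Lemma 2, applied to the one-leaf protocol marked $J$, would give a pair in it with $g_J(a,x)$ good. This is impossible.

Now let $h$ have children $h_1,h_2$, and suppose that $Q$ is a good piece of $h$. Every pair in $Q$ lies in $A_{h_i}\times B_{h_i}$ for some $i$. Alice can name such an $i$ if $h$ is an OR gate, and Bob can if it is an AND gate.

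No row or column of $Q$ was lost before $h$. So the pair lies in $R_{h_i}$, and the protocol of $h_i$ takes it to a piece. After unreachable branches are removed, this is a protocol on $Q$ with at most $2q^{4d}$ leaves. By Lemma 2, one of these leaves is a good piece of a child, which is a contradiction.

It remains to consider the output gate. Put $\theta=Sq^{-d/80}$. In total, the lost rows have measure at most $\theta$, and so do the lost columns. We may assume $\theta\le1/4$.

Suppose that the accepted rows have measure more than $2\theta$. Let $X$ be uniform on the accepted rows that were never lost. If necessary, restore its density by fixing $X_I=\beta$; otherwise put $I=\emptyset$. The initial deficiency of $X$ is at most $\log(1/\theta)$. So the new deficiency is at most $\log(1/\theta)\le db/80$, and $q^{-0.1|I|}\ge\theta$. Consequently,
$$|I|\le d\qquad\text{and}\qquad 2^{-|I|}\ge\theta^{10/b}\ge2\theta.$$

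Choose a good assignment $\zeta$ on $I$. Since $g$ is balanced, the columns with $g_I(\beta,x)=\zeta$ have measure $2^{-|I|}$. At least half of them were never lost. Let $Y$ be uniform on those that were never lost. Outside $I$, it is dense and has deficiency at most 1.

The circuit rejects every $M^x$. So the support of $(X,Y)$ lies in the rectangle of the output gate and avoids all lost rows and columns. Lemma 2 now gives a good piece of the output gate, a contradiction. ∎

**Parity equations.** Take an explicit family of connected cubic expanders. For the graph with $t$ edges, let $F$ be the Tseitin formula. It has a variable $z_e$ for each edge and a constraint $\sum_{e\ni v}z_e=c_v$ for each vertex, where $\sum_vc_v=1$ in $\mathbb F_2$. Its resolution refutations need width $\Omega(t)$ [4].

Write $\Phi_n=\Phi[F]$, where $n=tb$. The label $(v,\alpha)$ stands for the equation
$$\sum_{e\ni v}\big(\langle\alpha'_e,x'_e\rangle+\alpha''_e+x''_e\big)=c_v,$$
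which is linear in $O(\log n)$ of the variables. Thus Gaussian elimination decides every induced subformula of $\Phi_n$.

**Corollary 1.** *There is a constant $\gamma>0$ such that, for all large $n$ in this family, a monotone circuit of size $S$ that accepts only cores of $\Phi_n$ accepts at most an $S2^{-\gamma n}$ fraction of the sets $M_a$. In particular, the smallest monotone circuit recognizing the cores of $\Phi_n$ has size $2^{\Theta(n)}$.*

*Proof.* Apply Theorem 1 with $d=\Omega(t)$, so that $q^{d/80}=2^{\Omega(n)}$. For the upper bound, take the AND, over all $x$, of the OR of the labels that $x$ violates. ∎

## 5 Solving MaxSAT on preprocessed formulas

### 5.1 Algorithms

A SAT-based algorithm gives each label $l$ a selector $s_l$, and loads a clause $C^L$ of $\Psi$ as $C\lor\bigvee_{l\in L}\neg s_l$. The selectors, and all further variables that the algorithm introduces, are its *control variables*. We count assumptions as unit clauses. In an incremental run, we count the derivations of reused clauses as part of each refutation that uses them.

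For a label set $M$, an assignment $\eta$ to the control variables is *$M$-faithful* for a formula $G$ if every clause of $G|_\eta$ is a clause of $\Psi|_M$. A refutation of $G$ then restricts to a refutation of $\Psi|_M$.

We consider three families of algorithms.

**Bound search.** The algorithm eventually refutes the loaded clauses together with an encoding of the statement that the labels switched off weigh less than the optimum. Any CNF encoding over the selectors and fresh variables is allowed.

**Hitting-set algorithms** [8]. The algorithm refutes $\Psi|_K$ for a sequence of cores $K$. It stops when the minimum weight of a hitting set of these cores reaches the optimum.

**Core-guided algorithms.** The algorithm keeps a working formula, a set of weighted assumptions and a lower bound. Initially, these are the loaded clauses, the selectors with their label weights, and 0. Each iteration refutes the working formula under some of the assumptions, raises the bound by an amount $\delta$, and relaxes those assumptions. The run ends when the bound reaches the optimum.

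The *cost* of a control assignment is the weight of the assumptions that it falsifies. We require the usual property of a relaxation. If an $M$-faithful assignment for the working formula falsifies an assumption used in the refutation, then the new working formula has an $M$-faithful assignment whose cost is lower by at least $\delta$.

This covers the Fu–Malik algorithm and WMSU1 [1, 10, 20], including the labelled version in [3]. When a label is split, both parts inherit its value. We then choose one relaxed part that is switched off, switch it on, and make its relaxation variable the only true one among the new relaxation variables. Its clauses remain satisfied, and the cost drops by $\delta$.

It also covers OLL [21] and PMRES [22]. There we give each new variable the value of the function that it names, and regard all outputs of a counter as assumptions from the time it is built. The choice of cores is arbitrary in every case.

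**Lemma 4.** *Suppose that the labels outside $M$ weigh less than $\mathrm{opt}(\Psi,w)$. Then every complete run of an algorithm from these families contains a refutation that restricts to a refutation of $\Psi|_M$.*

*Proof.* For bound search, switch on exactly the labels in $M$, and extend this assignment to satisfy the encoding.

For a hitting-set algorithm, the complement of $M$ is too light to hit all the extracted cores. So one of those cores is contained in $M$.

For a core-guided algorithm, start with the assignment that switches on exactly $M$. It is $M$-faithful, and its cost is below the optimum. Suppose that, in every iteration, the current assignment falsified an assumption used in the refutation. Its cost would then drop by at least the optimum and become negative. So in some iteration it satisfies all the assumptions used, and it restricts that refutation as required. ∎

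### 5.2 The main theorem

For $a\in\Sigma^t$, let $w_a$ give weight $|\Phi_n|+1$ to the labels in $M_a$ and weight 1 to all other labels.

Each instance $(\Phi_n,w_a)$ can be solved in polynomial time. Flipping one bit $\alpha''_e$ pairs the labels into complementary equations, so every $x$ violates exactly half of all labels. It therefore suffices to minimize the number of violated equations in $M_a$. These equations are inconsistent. They become consistent when any one of them is removed, because the graph is connected. Gaussian elimination on the rest gives an optimal assignment.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all large $n$ in the family. Let $r\ge1$, and let $\Psi$ be any re-encoding of $\Phi_n$ with size at most $2^{cn}$ and at most $rn$ variables. For all but a $2^{-cn}$ fraction of $a\in\Sigma^t$, every complete run on $(\Psi,w_a)$ of an algorithm from Section 5.1 satisfies these bounds.*

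1. *If its refutations are RUP refutations, it learns a clause of length more than $cn/\log 2r$.*
2. *If they are tree-like resolution refutations, one of them has size at least $2^{cn/\log 2r}$.*
3. *If they are resolution refutations, one of them has size at least $2^{cn/(r\log^2 2r)}$.*

*Proof.* Let $\gamma$ be as in Corollary 1. There is a constant $c_0>0$ such that the circuit of Proposition 3 has size at most $2^{\gamma n/2}$ whenever $|\Psi|$ and $P$ are at most $2^{c_0n}$.

Put $W^*=\delta n/\log2r$ and $W=\lfloor W^*\rfloor$, for a small constant $\delta>0$. Then
$$P\le(2ern/W^*)^{W^*}\le2^{O(\delta\log(1/\delta))\,n}.$$
Choose $\delta$, independently of $r$, so that this is at most $2^{c_0n}$, and take $c\le c_0$.

The circuit accepts $M$ only if $\Psi|_M$ is unsatisfiable. Since $\Psi$ is a re-encoding, it accepts only cores of $\Phi_n$. By Corollary 1, all but a $2^{-\gamma n/2}$ fraction of the vectors $a$ satisfy
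$$\mathrm{rw}(\Psi|_{M_a})>W^*.\tag{4}$$

Fix such an $a$. The labels outside $M_a$ weigh at most $|\Phi_n|$ in total. Every correction set meets the core $M_a$, and so weighs more than that. By Lemma 4, the run contains a refutation that restricts to one of $\Psi|_{M_a}$.

Item 1 now follows from (4), and item 2 follows from Proposition 4. For item 3, let $S$ be the size of the restricted refutation. If $W^*\ge4$, Proposition 4 gives
$$\ln S\ge\frac{(W^*)^2}{32rn}=\frac{\delta^2n}{32\,r\log^22r}.$$
If $W^*<4$, the claimed bound is below 2 for large $n$, while (4) implies $S\ge2$. A sufficiently small $c$ gives all the assertions. ∎

The labelled techniques of [3] introduce no variables, so for them $r=1$. Item 3 shows that the $2^{\Omega(n)}$ bound survives every other MCS-preserving transformation with $O(n)$ variables and size at most $2^{cn}$. With $n^{2-\varepsilon}$ variables, the bound is $2^{\Omega(n^\varepsilon/\log^2n)}$.

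The theorem also holds for ordinary weighted CNFs. Give every clause of $\Phi_n$ its own label, with the weight of its equation. A violated equation falsifies exactly one of its clauses, so every assignment keeps its cost. In any re-encoding of this formula, identifying the labels that belong to one equation gives a re-encoding of $\Phi_n$. Hence (4) holds for the labels of the clauses in $M_a$. All remaining labels together weigh at most $|\Phi_n|$, so Lemma 4 applies as before.

Item 1 is optimal, up to a constant factor and an additive $O(\log n)$.

**Proposition 5.** *For every integer $1\le h\le n$, the formula $\Phi_n$ has a re-encoding $\Psi$ with at most $2^hn$ variables and size $4^hn^{O(1)}$ such that $\mathrm{rw}(\Psi|_M)=O(n/h+\log n)$ for every core $M$.*

*Proof.* Divide the variables into $\lceil n/h\rceil$ blocks of size at most $h$. For each block $j$ and each linear form $u$ on it, introduce a variable $y_{j,u}$. Identify the coordinate forms with the original variables. Add hard clauses for $y_{j,0}=0$ and $y_{j,u}+y_{j,u'}=y_{j,u+u'}$. Every assignment to the original variables has a unique extension satisfying these clauses, so the result is a re-encoding.

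A core contains equations whose sum is $0=1$. Add them one at a time, writing each partial sum with one variable per block. A single addition involves the old sum, the added equation and the new sum, and hence $O(n/h+\log n)$ variables.

Suppose that all clauses of the old sum have been derived. Under any assignment to these variables that violates the new sum, unit propagation reaches a conflict. So the clause excluding that assignment can be added. Resolving these clauses gives all clauses of the new sum within the stated width. The final sum contradicts the units $y_{j,0}=0$. ∎

The scope of Theorem 2 has several limits.

- The preprocessor must not depend on the weights. One that sees $w_a$ can solve the instance outright.
- Its output must be an LCNF, so removing a label can only remove clauses.
- The SAT solver must reason by resolution. Gaussian elimination inside the calls escapes the bound, which is the contrast the theorem establishes.
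- The parameter $n$ counts variables, and $\Phi_n$ has far more than $n^2$ clauses. We have not optimized this polynomial. A preprocessor that adds a variable for every clause is covered by items 1 and 2, but item 3 gives nothing for it.

## 6 Conclusion

We studied how much MCS-preserving preprocessing can help a resolution-based MaxSAT algorithm, with no restriction on the rules or on the preprocessing time. When the learned clauses are short, its power is governed by the monotone circuit complexity of recognizing cores. Our lifting theorem shows that this complexity can match brute force in the number of variables, even when every subformula is a system of parity equations. As a result, preprocessing with at most $n^{2-\varepsilon}$ variables and size at most $2^{cn}$ leaves these algorithms with exponential work on instances that are easy once the weights are known.

The main remaining question is whether the bound for general resolution holds for every re-encoding of polynomial size. The size–width argument stops at quadratically many variables, so a different method is needed.
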